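\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\epsilon}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Obfuscated Neural Networks Must Be Deep}
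\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalavasis et al.\ used indistinguishability obfuscation (iO) for Boolean circuits to obfuscate neural networks, and planted undetectable backdoors in the result. Their obfuscator turns shallow networks into very deep ones. We show that a large increase in depth is unavoidable.

Unless $\NP\subseteq\BPP$, obfuscating ReLU networks with two hidden layers, $n$ inputs and $b$-bit weights to error $\eps$ requires depth $\Omega(\min\{b+\log(1/\eps),\,nb\}/\log n)$. If low-density subset sum is hard, $nb$ can be replaced by $nb+n^{2-\gamma}$ for every $\gamma>0$. Exact obfuscation of networks of size $s$ then requires depth $s^{2-\gamma}$, a nearly quadratic overhead.

The bounds hold when the output uses sigmoids, GELU, softmax or normalization. They also hold for ReLU networks in which an arbitrary Boolean circuit counts as one layer. In that model we construct, from iO, an obfuscator of nearly matching depth.
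\end{abstract}

\section{Introduction}

A firm that hands a neural network to a client gives away more than the function the network computes. The weights may expose how the model was built and what it was trained on. Kalavasis, Karbasi, Oikonomou, Sotiraki, Velegkas and Zampetakis \cite{KKO} therefore study a pipeline in which the firm obfuscates the network before delivery. Building on \cite{GKVZ}, they show that this step also lets a dishonest firm hide a backdoor from a client who sees all the weights.

Consider the client's side of this exchange. A bank orders a scoring model, and the firm trains one with two hidden layers. The delivered network first extracts the binary digits of each input, one after another. It then evaluates an obfuscated Boolean circuit on them. For an $L$-Lipschitz model and error $\eps$, the extraction alone takes about $\log(L/\eps)$ layers. The bank loses the parallelism of the original model and receives only an approximation of it. One may suspect that the detour through Boolean circuits is to blame.

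\begin{quote}\centering
\emph{Can a shallow network be obfuscated and remain shallow?}
\end{quote}

Results on the expressive power of depth cannot settle this, since the function to be computed already has a small network with two hidden layers. Any obstacle must come from security.

\paragraph{Our Contribution}
We answer the question negatively and quantify the depth that is needed. The lower bounds apply to every polynomial-time obfuscator, whether or not it passes through Boolean circuits. They show that a network which hides whether it computes zero must have fine structure near a typical input, and that such structure takes many layers to create.

\subsection{Our Results}

Let $\cN(n,b)$ be the class of ReLU networks on $[0,1]^n$ with two hidden layers, at most $n$ hidden units, and integer weights of about $b$ bits. The largest Lipschitz constant $L$ in this class has $\log L=\Theta(b+\log n)$, so $b+\log(1/\eps)$ plays the role of $\log(L/\eps)$. An \emph{$\eps$-obfuscator} preserves the function up to error $\eps$ and makes equivalent networks indistinguishable. We allow $\eps=0$.

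\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]\label{thm:i1}
Unless $\NP\subseteq\BPP$, every $\eps$-obfuscator for $\cN(n,b)$ needs depth
\[
\Omega\!\left(\frac{\min\{b+\log(1/\eps),\ nb\}}{\log n}\right).
\]
If low-density subset sum is hard, the same holds with $nb+n^{2-\gamma}$ in place of $nb$, for every $\gamma>0$.
\end{theorem}

Thus, for $\log(L/\eps)\le nb$, the number of layers that \cite{KKO} spend on bit extraction is optimal up to a logarithmic factor. Even for weights of constant size, no obfuscator has both constant depth and negligible error. Two hidden layers are the fewest for which such a bound can hold (Remark~\ref{rem:hyp}).

For exact obfuscation, the required depth exceeds the entire description length of the original network.

\begin{corollary}[Informal, see Corollary~\ref{cor:size}]
If low-density subset sum is hard, exact obfuscation of two-hidden-layer networks of size $s$ needs depth, and hence size, at least $s^{2-\gamma}$ for every $\gamma>0$.
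\end{corollary}

These bounds do not stem from the cost of Boolean cryptography. They hold for \emph{hybrid} networks, which are ReLU networks that may also apply any Boolean circuit to the signs of earlier values at the price of one layer. For hybrid networks they are essentially optimal.

\begin{theorem}[Informal, see Theorem~\ref{thm:upper}]
If iO for circuits exists, then $\cN(n,b)$ has an $\eps$-obfuscator whose outputs are hybrid networks of depth
\[
O\!\left(1+\frac{\min\{b+\log(1/\eps),\ nb+n^2\}}{\log n}\right).
\]
\end{theorem}

This matches the first bound of Theorem~\ref{thm:i1} up to a constant whenever $\log(1/\eps)\le nb$ or $b\ge n$. It matches the second up to $n^{\gamma}$ for all parameters. The term $n^2$ has the same origin on both sides: it is the precision at which the LLL algorithm starts to find short integer relations among $n$ numbers.

\begin{table}[ht]
\centering\small
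\begin{tabular}{l|l|l|l}
 & Programs & Hypothesis & Cost of obfuscation\\\hline
\cite{LMOP} & multi-output circuits of size $s$ & $\NP\not\subseteq\BPP$ & size $s+\Omega(s/\log s)$\\
This paper & $\cN(n,1)$, error $\eps\ge2^{-n}$ & $\NP\not\subseteq\BPP$ & depth $\Omega(\log(1/\eps)/\log n)$\\
This paper & networks of size $s$, exact & subset sum & depth at least $s^{2-\gamma}$\\
This paper & $\cN(n,1)$, exact & circuit iO & hybrid depth $O(n^2/\log n)$
\end{tabular}
\caption{The overhead of indistinguishability obfuscation.}
\end{table}

\paragraph{Language Models}
The lower bounds cover transformers whose inputs are real vectors (Remark~\ref{rem:transformer}). They say nothing about a model that only has to be correct on discrete tokens.

\paragraph{Potential Defenses}
A client who limits the depth of the delivered model rules out accurate general-purpose obfuscation. The limit also rules out triggers hidden in sufficiently low-order digits. See Section~\ref{sec:defense}.

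\paragraph{Conclusion \& Open Questions}
We determine, up to a factor $n^{\gamma}$, the depth that obfuscation must spend on handling real inputs. Our upper bound does not count the depth of Boolean circuits, so the optimal depth for ordinary ReLU outputs may be larger than our lower bound. In particular, when $L/\eps$ is polynomial our lower bound is a constant. It is open whether constant-depth ReLU outputs are possible in that regime.

\subsection{Related Work}

\paragraph{Comparison with \cite{KKO}}
Theorem 1.1 of \cite{KKO} gives an approximate obfuscator for neural networks with polynomial overhead, and that paper proves no lower bound on the overhead. The approximate half of our upper bound is their construction, with $\log n$ digits extracted at a time. The exact half needs a different way of reading the input. Other recent constructions of white-box backdoors include \cite{BRV,DMDS}. We know of no earlier lower bound on the depth of obfuscated networks.

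\paragraph{The Overhead of Obfuscation}
iO was defined in \cite{BGI} and constructed from well-studied assumptions in \cite{JLS}. The closest lower bound is due to Lu, Mazor, Oliveira and Pass \cite{LMOP}. They prove an additive overhead of $\Omega(s/\log s)$ for multi-output Boolean circuits, and an impossibility result for circuits with access to a database. Our overhead is nearly quadratic, but it depends on real inputs and does not improve their Boolean bound. Testing satisfiability by comparing an obfuscation with that of the zero function is an idea from \cite{GR,KMN}. What we add is an efficient test that succeeds against all shallow outputs.

\paragraph{Depth of Neural Networks}
Depth separations such as \cite{Tel,Saf} exhibit functions that small shallow networks cannot compute. It is also known that a shallow ReLU network has few pieces on a line \cite{Tel}, and the distance from a typical input to a region boundary is studied in \cite{HR}. Our first tool turns this phenomenon into a test and extends it to smooth activations. Recent work compiles optimization algorithms into exact ReLU networks of polynomial size \cite{KKT}; we do not use these compilers.

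\paragraph{Origins of the Techniques}
Our layer-by-layer argument is modelled on random restrictions \cite{FSS}. Bounding the homogeneous parts of a polynomial by sampling appears in \cite{BCL}. The planted point comes from the subset sum generator of \cite{IN}. Deciding whether a shallow ReLU network takes a positive value is known to be NP-hard \cite{FGS}, and we give a gadget suited to our purpose. Our point location algorithm combines the descent through subspaces of Frank and Tardos \cite{FT} with the removal of long Gram--Schmidt vectors from \cite{HJLS}.

\section{Preliminaries}

Logarithms are in base two, and $\|\cdot\|$ is the Euclidean norm. The parameters $b,k,S,D$ are positive integers that are bounded by $\poly(n)$ and computable in time $\poly(n)$. Indistinguishability is against circuits of size $\poly(n)$.

\subsection{Neural Networks}

A network of \emph{depth} $D$ has hidden units in layers $1,\dots,D$. A \emph{pre-activation} is an affine function, with rational coefficients, of the inputs and of the units in earlier layers. The output is an affine function of the inputs and all units. The \emph{size} is the length of the binary description. A network of size at most $S$ thus has at most $S$ pre-activations. Each has at most $S$ nonzero coefficients, of magnitude at most $2^S$.

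The class $\cN(n,b)$ consists of the ReLU networks of depth two with $n$ inputs, at most $n$ hidden units, integer weights of magnitude at most $2^{b+2}$, and integer biases of magnitude at most $n2^{b+2}$. The \emph{architecture} of a network is its graph. An edge may have weight zero.

\begin{definition}[Hybrid Network]
In a \emph{hybrid} network, each unit computes either $\relu(u)$ or $C(\mathbf 1[u_1>0],\dots,\mathbf 1[u_r>0])$. Here $u,u_1,\dots,u_r$ are pre-activations, and $C$ is a Boolean circuit of any depth that is part of the description.
\end{definition}

\begin{definition}[Tame Network]
Let $\sigma:\R\to\R$ be Lipschitz and computable to any given number of digits in polynomial time. It is \emph{tame} if there are a nonempty finite set $Z\subset\mathbb Q$ and a constant $c$ with the following property. For each real $a\notin Z$, $\sigma$ agrees, on the real points of the disc of radius $\mathrm{dist}(a,Z)/2$ about $a$, with a holomorphic function bounded by $c(1+|a|)$ on that disc. In a \emph{tame network}, each unit computes $\sigma(u)$ with $\sigma$ from a fixed finite set of tame functions.
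\end{definition}

Ordinary ReLU networks are both hybrid and tame. ReLU, sigmoid, $\tanh$, softplus, SiLU, GELU and $e^{\min(u,0)}$ are tame with $Z=\{0\}$. Indeed, the discs lie in the sectors $|\arg(\pm z)|\le\pi/6$, where these functions extend with at most linear growth. The functions $\min(u^2,1)$, $1/\max(u,1)$ and $1/\sqrt{\max(u,1)}$ are tame with $Z=\{-1,1\}$. The sine is not tame.

\begin{remark}[Transformers]\label{rem:transformer}
On arguments bounded by $2^P$, the functions above give products, softmax and layer normalization (with a stabilizing constant at least $2^{-P}$) to error $2^{-P}$, using $O(1)$ layers and $O(P)$-bit weights. For products, use $4uv=(u+v)^2-(u-v)^2$. For softmax, use $1/\sum_j e^{\min(u_j-u_i,P)}$. So a transformer on real inputs whose intermediate values are bounded by $2^{\poly(n)}$ converts efficiently to a tame network. The depth grows by a constant factor and the added error can be made $2^{-\poly(n)}$.
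\end{remark}

\subsection{Cryptography}

An \emph{iO for circuits} is a probabilistic polynomial-time compiler that preserves functionality and whose outputs on equivalent circuits of equal size are indistinguishable.

\begin{definition}[Network Obfuscator]
Let $\eps=\eps(n)\in[0,1]$. An \emph{$\eps$-obfuscator} for a class of networks is a probabilistic $\poly(n)$-time algorithm $\cO$ with two properties.
\begin{itemize}
\item \textbf{Correctness.} Except with negligible probability, the network $F=\cO(f)$ satisfies $|F-f|\le\eps$ on $[0,1]^n$.
\item \textbf{Security.} If $f_n$ and $f'_n$ have the same architecture and agree on $[0,1]^n$, then $\cO(f_n)$ and $\cO(f'_n)$ are indistinguishable.
\end{itemize}
\end{definition}

A scheme with a separate security parameter $\lambda$ meets this definition for any choice $\lambda=n^{\Theta(1)}$.

\begin{assumption}[Low-Density Subset Sum]\label{as:ss}
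For every constant $\kappa<2$ and every $k=k(m)\le m^{\kappa}$, the pair $(a,\ip aw\bmod 2^k)$ is indistinguishable from uniform, where $a\in\Z_{2^k}^m$ and $w\in\{0,1\}^m$ are uniform.
\end{assumption}

Subset sum assumptions of this form are used in \cite{IN,LPS}. The known polynomial-time attacks use lattice reduction and need $k=m^{2-o(1)}$ \cite{LO,Fri}. The assumption implies $\NP\not\subseteq\BPP$, because for $k=2m$ a uniform target is rarely a subset sum.

\subsection{Polynomials and Lattices}

\begin{fact}\label{fact:poly}
Let $P$ be a real polynomial of degree at most $d\ge1$.
\begin{enumerate}
\item \emph{(A.\ and V.\ Markov, see \cite{Riv}.)} If $P$ is univariate and $|P|\le1$ on $[-1,1]$, then $|P'|\le d^2$ there, and the $j$-th coefficient of $P$ has magnitude at most $d^j/j!$.
\item \emph{(Brudnyi--Ganzburg \cite{BG}.)} If $|P|\le1$ on at least half the volume of $[-1,1]^n$, then $|P|\le(8n)^d$ on $[-1,1]^n$.
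\item \emph{(Bernstein \cite{Ber}.)} If $P$ is univariate and $\delta>0$, then $\max_{|\tau|\le\delta}|P(\tau)-\relu(\tau)|\ge c_0\delta/d$ for an absolute constant $c_0>0$.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{LLL}]\label{fact:lll}
Given a rational lattice of rank $d$, one can compute in polynomial time a \emph{reduced} basis $g_1,\dots,g_d$. Its Gram--Schmidt vectors satisfy $\|g_i\|\le2^{d/2}\|g_j^*\|$ for $i\le j$. If the lattice has some basis of vectors of length at most $A$, then $\|g_i\|\le2^{d/2}A$ for all $i$.
\end{fact}

\section{Overview of Our Approach and Technical Tools}

We turn a shallow obfuscator into an algorithm for satisfiability. From a formula $\varphi$ we build a network $f$ and a random-looking point $t$. If $\varphi$ is satisfiable, $f$ has a kink at $t$, and every accurate copy of $f$ must reproduce it. If $\varphi$ is unsatisfiable, $f$ is zero. Its obfuscation is then indistinguishable from a network chosen without knowledge of $t$, and a shallow network is featureless near an independent random point.

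For this to give an algorithm, we must \emph{certify} that the network is featureless near $t$. Evaluating its output is not enough, since the kink may be visible only in an exponentially small fraction of directions. Our first tool obtains the certificate from the hidden units. The second plants the kink, and the third gives the upper bound.

\subsection{Tool \#1: Zooming In, One Layer at a Time}

Given $S$, let $\Delta=S^4$ and let $M$ be the least power of two with $M\ge S^{25}$. A \emph{level-$\ell$ cube} is a product of $n$ intervals $[i/M^\ell,(i+1)/M^\ell)$ inside $[0,1)^n$. For such a cube $Q$, let $3Q$ be the closed concentric cube with three times the side. A network is \emph{flat on $Q$} if, throughout $3Q$, it is within $2^{-S}$ of a polynomial of degree at most $\Delta$.

\begin{lemma}[Zooming]\label{lem:zoom}
Let $S\ge\max(n,D)$ exceed a constant that depends only on the activations. There is a randomized $\poly(S)$-time algorithm $\Test(F,Q)$ such that, for every tame or hybrid network $F$ of size at most $S$ and depth at most $D$:
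\begin{enumerate}
\item For a uniformly random level-$D$ cube $Q$, it accepts with probability at least $0.99$.
\item For every level-$D$ cube $Q$ on which $F$ is not flat, it accepts with probability at most $0.01$.
\end{enumerate}
For hybrid networks it accepts only if $F$ is affine on $3Q$.
\end{lemma}

Each random zoom by a factor $M$ removes the nonlinearity of one layer. The factor is polynomial in $S$, although the weights may be as large as $2^S$. The proof is in Appendix~\ref{app:zoom}.

\subsection{Tool \#2: Planting a Formula at a Random Point}

A network in $\cN(n,b)$ has too few bits to store a precise point coordinate by coordinate. We give it short integer relations satisfied by the point instead. Fix a constant $\gamma\in(0,1)$ and consider two settings:
\begin{enumerate}
\item[(a)] $k\le nb/4$;
\item[(b)] $k\le n^{2-\gamma}$, and Assumption~\ref{as:ss} holds.
\end{enumerate}
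Let $G=2^{-k}\Z\cap[0,1)$ and $m=\lceil n/2\rceil$. Draw $\bar t\in G^m$ uniformly. Draw an $(n-m)\times m$ matrix $W$ with independent entries, uniform in $\{0,\dots,2^b-1\}$ in setting (a) and in $\{0,1\}$ in setting (b). Put
\begin{equation}\label{eq:plant}
c=\lfloor W\bar t\rfloor,\qquad t=(\bar t,\ W\bar t-c)\in G^n .
\end{equation}

\begin{lemma}[Hiding]\label{lem:hide}
In both settings, $t$ is indistinguishable from a uniform point of $G^n$.
\end{lemma}

Let $\varphi$ be a CNF formula with three distinct variables in each clause. Write $|\varphi|$ for its total number of variables and clauses.

\begin{lemma}[Planting]\label{lem:plant}
Let $n\ge20|\varphi|$. From $\varphi,W,c$ one can efficiently build $f\in\cN(n,b)$ with at most $10|\varphi|$ hidden units, whose architecture depends only on $\varphi$ and $n$, such that:
\begin{enumerate}
\item If $\varphi$ is unsatisfiable, then $f\equiv0$.
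\item If $\varphi$ is satisfiable, there is $e$ with $\|e\|_\infty=1$ and $f(t+\tau e)=2^b\relu(\tau)$ for all $\tau\in\R$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:plant}.

\subsection{Tool \#3: Locating a Real Input in Few Rounds}

No fixed number of digits of $x$ tells us which linear piece of $f$ contains $x$. Adaptive queries do. A \emph{sign query} asks whether a rational affine function is negative, zero or positive at $x$. A \emph{round} is a batch of queries chosen from the answers to earlier rounds.

\begin{lemma}[Point Location]\label{lem:locate}
Let $R\ge2$ be an integer. A deterministic $\poly(n,\log R)$-time algorithm makes $O(n(n+\log R)/\log n)$ rounds of sign queries to an unknown $x\in[0,1]^n$, such that the answers determine the sign of $\ip h{(x,1)}$ for every $h\in\Z^{n+1}$ with $\|h\|\le R$.
\end{lemma}

The proof is in Appendix~\ref{app:locate}.

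\section{Our Main Results}

\subsection{Depth Lower Bounds for Obfuscated Networks}

Given an obfuscator $\cO$ with outputs of size at most $S$ and depth at most $D$, we process a formula $\varphi$ as follows.
\begin{enumerate}
\item \textbf{Plant.} Set $n=(20|\varphi|)^{\lceil1/\gamma\rceil}$. Sample $t,W,c$ as in \eqref{eq:plant} and build $f$ by Lemma~\ref{lem:plant}.
\item \textbf{Obfuscate.} Compute $F\gets\cO(f)$.
\item \textbf{Zoom.} Let $Q$ be the level-$D$ cube containing $t$. Answer ``unsatisfiable'' if $3Q\subseteq[0,1]^n$ and $\Test(F,Q)$ accepts. Otherwise answer ``satisfiable''.
\end{enumerate}

\begin{theorem}[Obfuscation Requires Depth]\label{thm:lower}
Fix $\gamma\in(0,1)$. Suppose that for all large $n$,
\[
\eps\le2^{b-k},\qquad S\ge n+k,\qquad 1\le D\le\frac{k}{32\log S}.
\]
Suppose also that either \emph{(a)} $k\le nb/4$ and $\NP\not\subseteq\BPP$, or \emph{(b)} $k\le n^{2-\gamma}$ and Assumption~\ref{as:ss} holds. Then no $\eps$-obfuscator for $\cN(n,b)$ outputs tame or hybrid networks of size at most $S$ and depth at most $D$ for all large $n$. This remains true for the subclass of networks with at most $n^\gamma$ hidden units.
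\end{theorem}

Theorem~\ref{thm:i1} follows by taking the largest permitted $k$, since $S=\poly(n)$.

\begin{corollary}[Nearly Quadratic Overhead]\label{cor:size}
Under Assumption~\ref{as:ss}, for every $\gamma>0$, no exact obfuscator with security parameter $\lambda$ maps all networks of size $s$ in $\bigcup_n\cN(n,1)$ to tame or hybrid networks of depth $s^{2-\gamma}\poly(\lambda)$.
\end{corollary}

The proofs are in Appendix~\ref{app:main}. They use security only for pairs of networks that both compute zero.

\begin{remark}[Classifiers]
For hybrid outputs, including ReLU outputs, the bounds for $\eps=0$ hold even if $\cO$ only has to preserve the label $\mathbf 1[f>0]$. Append one unit computing $\mathbf 1[F>0]$ and run the same procedure. In the satisfiable case the new network jumps at $t$, so it is not affine on $3Q$ and $\Test$ rejects. The unsatisfiable case is unchanged.
\end{remark}

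\begin{remark}[One Hidden Layer]\label{rem:hyp}
ReLU networks with one hidden layer have an exact obfuscator of depth one. Move every unit that is affine on the cube into the affine part of the output. Using scaling and $\relu(-u)=\relu(u)-u$, make the first nonzero weight of each remaining unit equal to $1$. Merge equal units, delete those with output weight zero, and sort. The remaining hyperplanes are where the gradient jumps, and the jumps determine the output weights. So the result depends only on the function.
\end{remark}

\subsection{An Obfuscator of Matching Depth}

\begin{theorem}[Obfuscation in Nearly Optimal Depth]\label{thm:upper}
Assume that iO for circuits exists. Let $\eps=0$, or let $\eps=2^{-p}$ for an efficiently computable integer $0\le p\le\poly(n)$. Then $\cN(n,b)$ has an $\eps$-obfuscator whose outputs are hybrid networks of depth
\[
O\big(1+\min\{b+\log(1/\eps),\ nb+n^2\}/\log n\big).
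\]
\end{theorem}

In the exact construction, a front end that does not depend on $f$ locates $x$. An obfuscated circuit returns the coefficients of an affine piece of $f$ at $x$, and the last layer applies them to the real input. The details are in Appendix~\ref{app:main}.

\section{Depth Limits as a Defense}\label{sec:defense}

The backdoor of \cite{KKO} is triggered by changing low-order digits, and the change can be made as small as desired. The zooming lemma shows, with no assumption, that such triggers need depth. For ReLU networks this is a familiar consequence of counting linear pieces.

\begin{corollary}
Let $F,S,D$ be as in Lemma~\ref{lem:zoom}, and suppose that $F$ maps $[0,1]^n$ to $[0,1]$. For at least $98\%$ of the points $x\in[0,1]^n$, every $x'$ with $\|x'-x\|_\infty\le S^{-31D}$ satisfies $|F(x')-F(x)|\le4/S$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:zoom}, $F$ is flat on at least a $98/99$ fraction of level-$D$ cubes. All but a $2n/M$ fraction have $3Q\subseteq[0,1]^n$. Let $x$ lie in a cube with both properties. The approximating polynomial is bounded by $2$ within $\ell_\infty$-distance $M^{-D}\ge S^{-26D}$ of $x$. Apply Fact~\ref{fact:poly}(1) on the line through $x$ and $x'$. Since $\Delta S^{-5D}\le1/S$, we get $|F(x')-F(x)|\le2(e^{1/S}-1)+2^{1-S}\le4/S$.
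\end{proof}

So triggers of size $\eps$ that move the output by a constant on most inputs need depth $\Omega(\log(1/\eps)/\log S)$. This gives no protection against larger triggers.

\begin{thebibliography}{99}\small
\bibitem{BGI} B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan, K. Yang. On the (im)possibility of obfuscating programs. CRYPTO 2001.
\bibitem{Ber} S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es. \emph{Acta Math.} 37, 1914.
\bibitem{BRV} A. Bogdanov, A. Rosen, N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532.
\bibitem{BG} Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.
\bibitem{BCL} P. B\"urgisser, F. Cucker, P. Lairez. Rigid continuation paths II: structured polynomial systems. \emph{Forum Math. Pi} 11, 2023.
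\bibitem{DMDS} A. Draguns, S. R. Motwani, R. Douglas, C. Schroeder de Witt. AI models can provably hide arbitrary capabilities. arXiv:2610.13928.
\bibitem{FT} A. Frank, \'E. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica} 7, 1987.
\bibitem{Fri} A. Frieze. On the Lagarias--Odlyzko algorithm for the subset sum problem. \emph{SIAM J. Comput.} 15, 1986.
\bibitem{FGS} V. Froese, M. Grillo, M. Skutella. Complexity of injectivity and verification of ReLU neural networks. COLT 2025.
\bibitem{FSS} M. Furst, J. Saxe, M. Sipser. Parity, circuits, and the polynomial-time hierarchy. \emph{Math. Systems Theory} 17, 1984.
\bibitem{GKVZ} S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS 2022.
\bibitem{GR} S. Goldwasser, G. Rothblum. On best-possible obfuscation. TCC 2007.
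\bibitem{HR} B. Hanin, D. Rolnick. Complexity of linear regions in deep networks. ICML 2019.
\bibitem{HJLS} J. H{\aa}stad, B. Just, J. Lagarias, C. Schnorr. Polynomial time algorithms for finding integer relations among real numbers. \emph{SIAM J. Comput.} 18, 1989.
\bibitem{IN} R. Impagliazzo, M. Naor. Efficient cryptographic schemes provably as secure as subset sum. \emph{J. Cryptology} 9, 1996.
\bibitem{JLS} A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC 2021.
\bibitem{KKO} A. Kalavasis, A. Karbasi, A. Oikonomou, K. Sotiraki, G. Velegkas, M. Zampetakis. Injecting undetectable backdoors in obfuscated neural networks and language models. NeurIPS 2024. arXiv:2406.05660.
\bibitem{KKT} P. Kolman, M. Kore\v{c}ek, H. R. Tiwary. Virtual extended formulations from efficient optimization. arXiv:2612.21167.
\bibitem{KMN} I. Komargodski, T. Moran, M. Naor, R. Pass, A. Rosen, E. Yogev. One-way functions and (im)perfect obfuscation. FOCS 2014.
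\bibitem{LO} J. Lagarias, A. Odlyzko. Solving low-density subset sum problems. \emph{J. ACM} 32, 1985.
\bibitem{LLL} A. K. Lenstra, H. W. Lenstra, L. Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.} 261, 1982.
\bibitem{LMOP} Z. Lu, N. Mazor, I. C. Oliveira, R. Pass. Lower bounds on the overhead of indistinguishability obfuscation. Cryptology ePrint Archive, 2024.
\bibitem{LPS} V. Lyubashevsky, A. Palacio, G. Segev. Public-key cryptographic primitives provably as secure as subset sum. TCC 2010.
\bibitem{Riv} T. Rivlin. \emph{Chebyshev Polynomials}, 2nd ed. Wiley, 1990.
\bibitem{Saf} I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
\bibitem{Tel} M. Telgarsky. Benefits of depth in neural networks. COLT 2016.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:zoom}}\label{app:zoom}

Add empty layers so that the depth is exactly $D$. For $y\in[0,1)^n$, let $Q_\ell(y)$ be the level-$\ell$ cube containing $y$. Then $3Q_\ell(y)\subseteq3Q_{\ell-1}(y)$. If $y$ is uniform, it remains uniform in $Q_{\ell-1}(y)$ after conditioning on that cube.

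\subsection{Hybrid Networks}

The test goes through the layers in order and computes the affine function that each unit equals on $3Q$. It rejects if it meets a nonconstant pre-activation with a zero in $3Q$. Otherwise all signs in the current layer are constant on $3Q$, so its units are affine there and the test continues. This is exact rational arithmetic on numbers of $\poly(S)$ bits. If the test never rejects, it accepts, and $F$ is affine on $3Q$.

Call a level-$\ell$ cube $Q$ \emph{good} if every pre-activation in the first $\ell$ layers is affine on $3Q$ and is either constant or zero-free there. The level-$0$ cube is good.

Let $Q$ be good of level $\ell-1$, and let $u$ be a pre-activation in layer $\ell$. It is affine on $3Q$. Suppose it is nonconstant, and let $a_i$ be its linear coefficient of largest magnitude. If $u$ has a zero in $3Q'$ for a level-$\ell$ subcube $Q'$, then $|u|\le\frac32n|a_i|M^{-\ell}$ at the center of $Q'$. Along a column of $M$ subcubes in direction $i$, the values at the centers are spaced $|a_i|M^{-\ell}$ apart. So at most $3n+1$ of these subcubes are affected.

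Summing over all pre-activations, $Q_D(y)$ is good with probability at least $1-S(3n+1)/M\ge0.99$. The test accepts every good level-$D$ cube.

\subsection{Tame Networks}

Constants in $O(\cdot)$ depend only on the activations. Each layer increases magnitudes and Lipschitz constants by a factor at most $4^S$. Hence on $[-1,2]^n$ all pre-activations and units are bounded by $H=2^{S^3}$ and are $H$-Lipschitz. In particular, they can be evaluated to $\poly(S)$ digits in time $\poly(S)$. Put
\[
\eta_\ell=8^{-S(D+1-\ell)},\qquad\theta_\ell=2^{-S}\eta_\ell=4^S\eta_{\ell-1},\qquad r_\ell=M^{1-\ell}/S^{11}.
\]
Note that $H2^{-\Delta}\le\theta_\ell$.

Call a level-$\ell$ cube $Q$ \emph{good} if each unit in the first $\ell$ layers is, on $3Q$, within $\eta_\ell$ of a polynomial of degree at most $\Delta$. The level-$0$ cube is good. Since $S2^S\eta_D\le2^{-S}$, the network is flat on every good level-$D$ cube. If $Q$ is good of level $\ell-1$, then for each pre-activation $u$ in layer $\ell$ there is a polynomial $p$ with
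\begin{equation}\label{eq:up}
\deg p\le\Delta,\qquad|u-p|\le S2^S\eta_{\ell-1}\le\theta_\ell/100\quad\text{on }3Q.
\end{equation}

For a unit $\sigma(u)$ in layer $\ell$, with $Z$ the finite set of $\sigma$, and a direction $v\in[-1,1]^n$, define
\[
\rho(y)=\max\{\mathrm{dist}(u(y),Z),\theta_\ell\},\qquad
\osc(y,v)=\max_{i\in\Z,\ |i|\le\Delta^2}\big|u\big(y+\tfrac{i}{\Delta^2}r_\ell v\big)-u(y)\big|.
\]
The unit is \emph{calm at $y$} if $\osc(y,v)\le\rho(y)$ for at least half of all $v$.

\paragraph{The test.}
Draw $y\in Q$ and seven directions $v\in[-1,1]^n$, uniformly and independently. For every unit and direction, estimate $\osc$ and $\rho$ to within $\theta_\ell/100$. Accept if every estimate of $\osc$ is at most $3/4$ of the corresponding estimate of $\rho$. Only $\poly(S)$ digits of $y$ and $v$ are read. A comparison passes whenever $\osc\le\rho/2$ and fails whenever $\osc>\rho$.

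\begin{claim}\label{cl:sound}
If $Q_{\ell-1}(y)$ is good and all units of layer $\ell$ are calm at $y$, then $Q_\ell(y)$ is good.
\end{claim}

\begin{proof}
Earlier layers keep their approximations. Fix a unit $\sigma(u)$ of layer $\ell$, take $p$ from \eqref{eq:up}, and write $\rho=\rho(y)$.

\emph{From half of the directions to all.} Write $p(y+r_\ell v)-p(y)=\sum_{j=1}^\Delta p_j(v)$, with $p_j$ homogeneous of degree $j$. Suppose $\osc(y,v)\le\rho$. Then $\tau\mapsto\sum_jp_j(v)\tau^j$ is bounded by $2\rho$ at the points $i/\Delta^2$ of $[-1,1]$. By Fact~\ref{fact:poly}(1), its maximum modulus $K$ on $[-1,1]$ satisfies $K\le2\rho+K/2$, and so $|p_j(v)|\le4\rho\Delta^j/j!$. This holds for at least half of all $v$. Fact~\ref{fact:poly}(2), applied to each $p_j$, gives
\[
|p_j(v)|\le4\rho(8n\Delta)^j/j!\qquad\text{for all }v\in[-1,1]^n.
\]
Let $B$ be the $\ell_\infty$-ball about $y$ of radius $r'=r_\ell/(400n\Delta)$. By homogeneity, $|p-p(y)|\le4\rho(e^{1/50}-1)\le0.09\rho$ on $B$. By \eqref{eq:up}, both $p$ and $u$ stay within $\rho/8$ of $u(y)$ on $B$.

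\emph{Passing through the activation.} If $\rho=\theta_\ell$, then $\sigma(u)$ is within $O(\theta_\ell)$ of a constant on $B$. Otherwise $\rho=\mathrm{dist}(u(y),Z)$. Let $T$ be the degree-$\Delta$ Taylor polynomial of $\sigma$ at $u(y)$. Cauchy's estimates on the disc of radius $\rho/2$ give $|\sigma-T|=O(H2^{-\Delta})$ within distance $\rho/4$ of $u(y)$. So on $B$,
\[
|\sigma(u)-T(p)|\le|\sigma(u)-\sigma(p)|+|\sigma(p)-T(p)|=O(\theta_\ell).
\]
In both cases, $\sigma(u)$ is within $O(\theta_\ell)$ on $B$ of a polynomial $P$ of degree at most $\Delta^2$, and $|P|\le2H$ on $B$.

\emph{Lowering the degree.} By Fact~\ref{fact:poly}(1), the degree-$j$ homogeneous part of $v\mapsto P(y+r'v)$ is bounded by $2H\Delta^{2j}$ on $[-1,1]^n$. For $\|v\|_\infty\le1/(2\Delta^2)$, the parts of degree above $\Delta$ therefore contribute at most $2H2^{-\Delta}$. Delete them. The result has degree at most $\Delta$ and is within $O(\theta_\ell)\le\eta_\ell$ of $\sigma(u)$ on the ball about $y$ of radius
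\[
\frac{r_\ell}{800n\Delta^3}\ge\frac{M^{1-\ell}}{800S^{24}}\ge2M^{-\ell}.
\]
This ball contains $3Q_\ell(y)$.
\end{proof}

\begin{claim}\label{cl:complete}
Let $Q$ be good of level $\ell-1$, and let $y$ be uniform in $Q$. For each unit of layer $\ell$ and each fixed $v\in[-1,1]^n$, we have $\Pr[\osc(y,v)>\rho(y)/2]=O(S^{-2})$.
\end{claim}

\begin{proof}
Assume $v\ne0$ and take $p$ from \eqref{eq:up}. Call $y$ \emph{exceptional} if, for some $z\in Z$, the polynomial $\tau\mapsto p(y+\tau v)-z$ is nonzero and has a complex root of modulus at most $10\Delta r_\ell$.

On any line $y_0+\tau v$, the exceptional points occupy a set of parameters $\tau$ of measure at most $20|Z|\Delta^2r_\ell$. Such lines enter $Q$ through at most $n$ facets. Parametrizing them from a facet normal to axis $i$ has Jacobian $|v_i|\le1$. So the exceptional fraction of $Q$ is at most $20|Z|n\Delta^2r_\ell/M^{1-\ell}=O(S^{-2})$.

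If $y$ is not exceptional, factoring the polynomial over its roots gives, for all $z\in Z$ and $|\tau|\le r_\ell$,
\[
|p(y+\tau v)-p(y)|\le\Big(\big(1+\tfrac1{10\Delta}\big)^\Delta-1\Big)|p(y)-z|\le\tfrac19|p(y)-z|.
\]
This also holds when the polynomial is zero. Choose $z$ nearest to $u(y)$. By \eqref{eq:up}, $\osc\le1.01\rho/9+0.02\rho\le\rho/2$.
\end{proof}

We now prove the two parts of the lemma. Suppose $F$ is not flat on $Q$, so $Q$ is not good. By Claim~\ref{cl:sound} and induction, at every $y\in Q$ some unit is not calm. That unit passes all seven comparisons with probability at most $2^{-7}<0.01$.

Suppose instead that $Q$ is uniform, so $y$ is uniform in $[0,1)^n$. Say that a unit of layer $\ell$ \emph{errs} if $Q_{\ell-1}(y)$ is good and the unit either is not calm at $y$ or fails a comparison. By Claim~\ref{cl:complete}, averaging over $v$, and Markov's inequality, each unit errs with probability $O(S^{-2})$. So with probability $1-O(1/S)\ge0.99$ no unit errs. Then all cubes $Q_\ell(y)$ are good by Claim~\ref{cl:sound}, and the test accepts. \qed

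\section{Proofs of Lemmas~\ref{lem:hide} and~\ref{lem:plant}}\label{app:plant}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $q=2^k$ and $a=q\bar t\in\Z_q^m$. Then $qt=(a,Wa\bmod q)$. The rows of $W$ are independent, so by a hybrid argument it suffices to treat one row $w$. In setting (b) this is Assumption~\ref{as:ss}, since $k\le m^{2-\gamma/2}$ for large $n$.

In setting (a), let $w'$ be an independent copy of $w$, and let $g$ be the gcd of $q$ and the entries of $w-w'$. Then $\Pr_a[\ip a{w-w'}\equiv0\bmod q]=g/q$. Either $w=w'$, or $g=2^j$ with $j<b$. Hence
\[
\mathbb E[g]\le q2^{-bm}+\sum_{j=0}^{b-1}2^j2^{-jm}\le1+2^{-m/2}+2^{2-m}.
\]
The collision probability of $(a,\ip aw\bmod q)$ is $\mathbb E[g]/q^{m+1}$. By Cauchy--Schwarz, its statistical distance from uniform is at most $\sqrt{\mathbb E[g]-1}=2^{-\Omega(n)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
Let $\varphi$ have $\nu$ variables, and let $z=(z_0,\dots,z_\nu)$. For a literal $l$ of variable $i$, write $z_l=z_i$ if $l$ is positive and $z_l=-z_i$ otherwise. Define
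\begin{align*}
d_i&=|z_i-z_0|+|z_i+z_0|-|z_i|-|z_0|=\big||z_i|-|z_0|\big|,\\
h(z)&=\relu(z_0)-\sum_{i=1}^\nu d_i-\sum_{C\in\varphi}\relu\Big(-z_0-\sum_{l\in C}z_l\Big).
\end{align*}
Each $d_i$ takes eight ReLU units, so $h$ has one hidden layer. If $z_0\le0$, then $h(z)\le0$.

Suppose $\varphi$ is unsatisfiable and $z_0>0$. The assignment given by the signs of the $z_i$, with ties broken arbitrarily, violates some clause $C$. Its three literals have $z_l=-|z_l|$, so its term is at least $2z_0-\sum_id_i$. Thus $h(z)\le-z_0<0$, and $\relu(h)\equiv0$.

Suppose $\alpha\in\{\pm1\}^\nu$ satisfies $\varphi$. At $z=\tau(1,\alpha)$ with $\tau>0$, all $d_i$ and all clause terms vanish. So $\relu(h(\tau(1,\alpha)))=\relu(\tau)$ for all $\tau$.

Write $x=(\bar x,x')\in\R^m\times\R^{n-m}$, and let $z(x)$ consist of the first $\nu+1$ coordinates of $W\bar x-x'-c$. Set $f(x)=2^b\relu(h(z(x)))$, with every input joined to every first-layer unit. Each first-layer pre-activation is a signed sum of at most four coordinates of $z(x)$, so the weights and biases are in range. There are at most $8|\varphi|+2$ units. Finally $z(t)=0$. Let $e$ equal $-(1,\alpha)$ on the first $\nu+1$ coordinates of $x'$ and zero elsewhere. Then $z(t+\tau e)=\tau(1,\alpha)$.
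\end{proof}

\section{Proof of Lemma~\ref{lem:locate}}\label{app:locate}

We may assume $n\ge36$. Put $N=n+1$, $X=(x,1)$ and $A=3R2^{N/2}$. Call $h\in\Z^N$ \emph{short} if $\|h\|\le R$. For a rational subspace $V$, let $P_V$ be the orthogonal projection onto it. For $w\in V$ define the lattice
\[
\cL(V,w)=\{(h,\ip hw):h\in V\cap\Z^N\},\qquad\det\cL(V,w)=\det(V\cap\Z^N)\,\|(1,w)\|.
\]
The zero lattice has determinant $1$. The algorithm keeps a state $(V,\mu,w)$. Here $w\in V$ is rational, and $\mu>0$ is the value at $X$ of a known rational linear form. With $y=P_VX/\mu$, the invariants are:
\begin{enumerate}
\item[(i)] $\|w-y\|\le1$;
\item[(ii)] $\cL(V,w)$ has a known basis of vectors of length at most $A$;
\item[(iii)] the answers so far determine the sign of $\ip hX$ for every short $h\notin V$.
\end{enumerate}
Initially $V=\R^N$, $\mu=N$ and $w=0$. One step does the following.

\begin{enumerate}
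\item \textbf{Rescale.} Query the coordinates of $P_VX$ and their pairwise sums and differences. If $P_VX=0$, stop: all signs are determined. Otherwise the answers express $\|P_VX\|_\infty$ as a linear form. One more query does the same for $\mu'=\min\{\mu,\|P_VX\|_\infty\}/n$. Let
\[
y'=P_VX/\mu'=ny/\min\{1,\|y\|_\infty\}.
\]
\item \textbf{Measure.} Either $y'=ny$, and then $\|y'-nw\|\le n$, or else $\|y'\|_\infty=n$. So each coordinate of $y'$ lies in a known interval of length $2n$. Comparing it with a rational is a sign query. In one round, round every coordinate down to a multiple of $1/N$. Let $w'$ be the projection of the result onto $V$, so that $\|w'-y'\|\le1$.
\item \textbf{Reduce.} Compute a reduced basis $g_1,\dots,g_d$ of $\cL(V,w')$, and write $g_i=(h_i,\ip{h_i}{w'})$. Let $j$ be the largest index with $\|g_j^*\|\le3R$, or $0$ if there is none. Put $V'=\mathrm{span}(h_1,\dots,h_j)$. The new state is $(V',\mu',P_{V'}w')$.
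\end{enumerate}

\paragraph{Invariants.}
Projection preserves (i). The new lattice has basis $g_1,\dots,g_j$, so Fact~\ref{fact:lll} gives (ii). For a short $h\in V\setminus V'$, the vector $(h,\ip h{w'})$ has length at least $\min_{i>j}\|g_i^*\|>3R$. Hence $|\ip h{w'}|>2R$, while $|\ip h{w'-y'}|\le R$. So $\ip hX=\mu'\ip h{y'}$ has the sign of $\ip h{w'}$, which gives (iii).

\paragraph{Number of steps.}
We track the determinant, which starts at $1$. We have $\|y'\|\ge n\max\{1,\|y\|\}$. The norms $\|(1,w)\|$ and $\|(1,y)\|$ are within a factor $2$, and the same holds for $w'$ and $y'$. Therefore
\[
\det\cL(V,w')\ge\frac n{4\sqrt2}\det\cL(V,w)\ge\frac n6\det\cL(V,w).
\]
Let $(h,\ip hw)$ be a basis vector from (ii). Then $\|h\|\le A$ and $|\ip hy|\le2A$. Both cases of step 2 give $|\ip h{y'}|\le n\sqrt N A$. So $\cL(V,w')$ has a basis of vectors of length at most $n^2A$. By Fact~\ref{fact:lll}, every $\|g_i^*\|$ is at most $B=2^{N/2}n^2A$. Step 3 thus divides the determinant by at most $B^{d-j}$.

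The dimension drops by at most $N$ in total. After $T$ complete steps, (ii) gives
\[
(n/6)^TB^{-N}\le\det\cL(V,w)\le A^N.
\]
Hence $T=O(n(n+\log R)/\log n)$. Each step uses three rounds.

\paragraph{Running time.}
By (ii), each $P_V$ has polynomial bit length, and $\|w\|\le A^N$. Each $w$ is the projection of a point of $N^{-1}\Z^N$ of polynomial bit length. Each $\mu$ is $\pm n^{-i}$, with $i\le T$, times either $N$ or a coordinate of an earlier $P_VX$. So all stored numbers and queries have $\poly(n,\log R)$ bits. \qed

\section{Proofs of the Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose $\cO$ exists. We show that steps 1--3 decide satisfiability with error at most $0.1$ for large $|\varphi|$. This gives $\NP\subseteq\BPP$, which contradicts both (a) and (b). The network $f$ has at most $10|\varphi|\le n^\gamma$ units. Let $\delta=M^{-D}$, so that $\delta\ge S^{-26D}$.

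\paragraph{Satisfiable formulas.}
Assume $|F-f|\le\eps$ on $[0,1]^n$, which fails with negligible probability. If $3Q\not\subseteq[0,1]^n$, the answer is correct. Otherwise $t+\tau e\in3Q\subseteq[0,1]^n$ for $|\tau|\le\delta$, with $e$ from Lemma~\ref{lem:plant}. If $F$ were flat on $Q$, a polynomial of degree at most $\Delta$ would be within $\eps+2^{-S}$ of $2^b\relu(\tau)$ on $[-\delta,\delta]$. Fact~\ref{fact:poly}(3) would then give
\[
c_02^bS^{-30D}\le c_02^b\delta/\Delta\le\eps+2^{-S}\le2^{b+1-k}\le2^{b+1}S^{-32D}.
\]
This is false for large $S$. So $F$ is not flat on $Q$, and $\Test$ accepts with probability at most $0.01$.

\paragraph{Unsatisfiable formulas.}
Let $f^0$ have the architecture of $f$, with all weights and biases zero. It does not depend on $t,W,c$, and both networks compute zero. We change the experiment twice.

First replace $\cO(f)$ by $\cO(f^0)$. For large $n$, this changes the probability of each answer by at most $0.01$, for every unsatisfiable $\varphi$ and every outcome $(t,W,c)$. Otherwise there would be violating choices for infinitely many $n$. Step 3 with $t$ hard-wired would then break the security of $\cO$.

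Next replace $t$ by a uniform point of $G^n$. The experiment now uses $t$ but neither $W$ nor $c$, so the change is negligible by Lemma~\ref{lem:hide}.

Since $M^D\le S^{26D}\le2^k$ and $M$ is a power of two, $Q$ is now a uniform level-$D$ cube, independent of $F$. By Lemma~\ref{lem:zoom}, the answer is ``unsatisfiable'' with probability at least $0.99-2n/M$. In the original experiment this probability is therefore at least $0.9$. \qed

\subsection{Proof of Corollary~\ref{cor:size}}

We may assume $\gamma<1$. Suppose the depth is at most $s^{2-\gamma}\lambda^C$. Choose $\gamma'>0$ so small that $(1+2\gamma')(2-\gamma)+C\gamma'<2-2\gamma'$, and set $\lambda=\lceil n^{\gamma'}\rceil$. A network in $\cN(n,1)$ with at most $n^{\gamma'}$ units has size $O(n^{1+\gamma'}\log n)$. Its obfuscation therefore has polynomial size and, for large $n$, depth at most $n^{2-2\gamma'}$. This contradicts Theorem~\ref{thm:lower}(b), applied with $\gamma'$ and $k=\lfloor n^{2-\gamma'}\rfloor$. \qed

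\subsection{Proof of Theorem~\ref{thm:upper}}

Put $R=(12n2^b)^3$. Under any activation pattern of $f\in\cN(n,b)$, every pre-activation and the output are integer affine functions of $x$ with coefficient vectors of $\ell_1$-norm at most $R$. In particular, $f$ is $R$-Lipschitz for $\|\cdot\|_\infty$.

\paragraph{From rounds to layers.}
A hybrid network simulates a round of a deterministic polynomial-time query algorithm in $O(1)$ layers. Clear denominators and write each coefficient of each query as a difference of two nonnegative integers. Boolean units compute their bits from the earlier answers. For a bit $\beta$ and $x_i\in[0,1]$ we have $\beta x_i=\relu(x_i+\beta-1)$. The value $u$ of a query is an affine function of these products and bits. The next Boolean units read $\mathbf 1[u>0]$ and $\mathbf 1[-u>0]$.

\paragraph{The approximate construction.}
For $\eps>0$, run an $n$-ary search on all coordinates in parallel. After $\lceil\log(R/\eps)/\log n\rceil$ rounds we have the base-$n$ digits of a point $\hat x\in[0,1]^n$ with $\|x-\hat x\|_\infty\le\eps/R$. Let $C_f$ be a circuit that maps these digits to $f(\hat x)$, written over a fixed denominator, and maps invalid inputs to zero. The network evaluates an obfuscation of $C_f$ and outputs that value. The depth is $O(1+(b+\log(1/\eps))/\log n)$.

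\paragraph{The exact construction.}
Run the algorithm of Lemma~\ref{lem:locate}. Its answers, together with membership in $[0,1]^n$, form a feasible rational system of strict and weak linear inequalities. A Boolean circuit finds a rational solution $\hat x$ by linear programming. The algorithm receives the same answers on $\hat x$ as on $x$. So every short $h$ has the same sign at $(\hat x,1)$ as at $(x,1)$.

Let $C_f$ output zero unless its input encodes a rational point $\hat x\in[0,1]^n$. For such a point consider the curve
\[
\xi(\tau)=\hat x+\tau\big((\tfrac12,\dots,\tfrac12)-\hat x\big)+(\tau^2,\tau^3,\dots,\tau^{n+1}).
\]
No nonzero affine function vanishes identically on it. So for all small $\tau>0$, the point $\xi(\tau)$ lies in $(0,1)^n$ and in one fixed open cell of the hyperplane arrangement defined by the short vectors. The network $f$ is affine on this cell, and $C_f$ outputs the integer coefficients of that affine function. It computes them layer by layer, reading the sign of each pre-activation from its lowest nonzero coefficient in $\tau$. The output depends only on $\hat x$ and the values of $f$ on $[0,1]^n$.

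The closure of the cell contains $\hat x$. It also contains $x$, which has the same signs. Hence the affine function equals $f$ at $x$. The network evaluates an obfuscation of $C_f$ at $\hat x$ and applies the resulting coefficients to $x$, in the same way that it evaluates a query. Its output is exactly $f(x)$, and its depth is $O(n(n+b)/\log n)$.

\paragraph{Security.}
In both constructions, pad $C_f$ to a size that depends only on $n,b,\eps$. Networks that agree on $[0,1]^n$ then give equivalent circuits of equal size. The delivered network is computed efficiently from the obfuscated circuit and $n,b,\eps$ alone. Security therefore follows from iO for circuits. Using the shallower of the two constructions proves the theorem. \qed

\end{document}
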